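# On the extreme values of the expected number of internal equilibria in evolutionary games with correlated Gaussian payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean number of internal equilibria of a random evolutionary game measures the diversity that the game can sustain. Duong, Tran and Han showed that, in $d$-player two-strategy Gaussian games with constant payoff correlation $r$, this mean decreases with $r$. We determine how far other correlation structures can move it. We consider centred Gaussian payoff vectors, independent and identically distributed across strategies, whose covariance matrix has diagonal entries at most $1$ and eigenvalues at least $1-r$. We prove that constant correlation is the unique minimiser in this class, for every $d$ when there are two or three strategies, and for all sufficiently large $d$ when the number of strategies is any fixed integer. For two strategies and fixed $0<r<1$, the minimum has order $d^{1/4}$, and we show that the maximum is asymptotic to $\sqrt{(d\ln d)/2}$. Finally, the eigenvalue condition cannot be replaced by an upper bound on pairwise correlations: lowering the correlation of neighbouring payoffs alone can make the two-strategy mean bounded in $d$.

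## 1 Introduction

### 1.1 Motivation

An internal equilibrium of an evolutionary game is a population state in which all strategies are present and equally fit. When the payoffs are unknown or change rapidly, one draws them at random and studies the expected number of such states. Games with few players were analysed in [GT10, HTG12]. Duong and Han [DH16a, DH16b] treated arbitrary group sizes $d$ by means of random polynomials. For two strategies and independent standard normal payoffs, Can, Duong and Pham [CDP22] proved that the mean is asymptotic to $\sqrt{d/2}$.

The payoffs of one strategy in different groups need not be independent. Duong, Tran and Han [DTH19] therefore studied the zeros in $(0,1)$ of the gain function

$$
g(x)=\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}x^k(1-x)^{d-1-k},\tag{1}
$$

where the $\beta_k$ are jointly Gaussian and standard, and every pair has correlation $r$. They proved that the expected number of zeros, $E(r,d)$, decreases with $r$. A formal computation led them to the order $d^{1/4}$ for $0<r<1$. They interpreted these results as saying that weaker correlation promotes diversity, and proposed non-constant correlations for future study. This raises the question: **can another pattern of correlation reduce the number of equilibria further, and how far can correlation increase it?**

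To our knowledge, [DTH19] is still the closest work, and no extremal result over covariance matrices is known for these games. We refer to [DH25] for a recent survey. Dependent coefficients have been studied for Kac polynomials [Mat12] and trigonometric polynomials [ADP19, Pau20], where the results are asymptotic and concern stationary sequences. Armentano and Wschebor [AW09] studied a fixed polynomial system perturbed by invariant Gaussian noise, as the number of equations grows.

### 1.2 Summary of main results

We consider $d$-player games with $q\ge2$ strategies. Each strategy has a payoff vector indexed by the compositions of the group of co-players. These $q$ vectors are independent with the same law $\mathcal N(0,C)$, and $E(C)$ denotes the expected number of internal equilibria. For $q=2$, this is the expected number of zeros of (1) in $(0,1)$ when $\beta\sim\mathcal N(0,C)$.

For $0\le r<1$, define

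$$
\mathcal C_r=\{C:\ C\succeq(1-r)I,\ \ C_{kk}\le1\text{ for all }k\}.
$$

Thus $C\in\mathcal C_r$ when the payoffs have the law of $\sqrt{1-r}\,\xi_k+\sqrt r\,\zeta_k$, where the $\xi_k$ are independent standard normal variables and $\zeta$ is an independent centred Gaussian vector with variances at most $1$. The dependence within $\zeta$ is arbitrary. Every positive definite matrix has a multiple in some $\mathcal C_r$.

The model of [DTH19] is the case in which all $\zeta_k$ equal one standard normal variable. We write

$$
C_r=(1-r)I+r\mathbf 1\mathbf 1^T,\qquad E_q(r,d)=E(C_r),
$$

so that $E_2(r,d)=E(r,d)$.

**Theorem 1.1** (On the extreme values of $E(C)$). *Let $0<r<1$.*

1) *(Exact minimum) Suppose that $q\in\{2,3\}$ and $d\geq 2$, or that $q\ge4$ and $d\ge d_0(q)$, where $d_0(q)$ depends only on $q$. Then*
$$
E(C)\ge E_q(r,d)\qquad\text{for every }C\in\mathcal C_r,
$$
*with equality only for $C=C_r$.*

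2) *(Asymptotic maximum) For $q=2$ and fixed $r$,*
$$
\max_{C\in\mathcal C_r}E(C)\sim\sqrt{\tfrac12\,d\ln d}\qquad\text{as }d\to\infty.
$$

3) *(Lower correlations can give fewer equilibria) For $q=2$ and every $d$, there is a positive definite correlation matrix $C$ with off-diagonal entries at most $r$ such that $E(C)\le c\sqrt{(1-r)/r}$. Here $c$ is an absolute constant. The entries of $C$ are nonnegative if $r\ge1/3$.*

Part 1 shows that the reduction found in [DTH19] is the largest possible in $\mathcal C_r$, at every group size. Since $C_{r'}\in\mathcal C_r$ for $r'<r$, it contains their monotonicity of $E(r,d)$ and extends it to more strategies. Part 2 shows that correlation can also multiply the mean of the independent model by $\sqrt{\ln d}$, and asymptotically by no more within $\mathcal C_r$. Part 3 shows that the monotonicity does not extend to entrywise comparison of correlation matrices, because $E(r,d)\to\infty$.

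### 1.3 Methodology of the present work

By the formula of Edelman and Kostlan [EK95], $E(C)$ is a volume. We bound it from below by the area of a graph that is confined below an obstacle. The obstacle is the graph belonging to $C_r$, and the graphs belonging to $C_{r'}$, $r'\le r$, fill the region below it. We compare areas by applying the divergence theorem to the normal field of this family. This is the classical field method of the calculus of variations, in the one-sided form called sub-calibration in [DPP09].

The main task is to determine the sign of the mean curvature of these graphs. For $q\le3$ we use the Lorentzian polynomials of Brändén and Huh [BH20]. For larger $q$ we analyse all local limits as $d\to\infty$.

The upper bound in part 2 uses Jensen's formula, a standard tool that [CDP22] applied near the endpoints. The matching example has a cosine covariance. Stationary covariances of this kind were used for trigonometric polynomials in [Pau20].

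### 1.4 Organisation of the paper

Section 2 describes the model. Section 3 proves part 1 of Theorem 1.1, and Section 4 proves parts 2 and 3. Section 5 discusses what remains open. The longer computations are in the Appendix.

## 2 Replicator dynamics

Put $n=d-1\geq 1$. Let $\Delta$ be the closed simplex of frequency vectors $x=(x_1,\dots,x_q)$, with tangent space $\mathcal T=\{v\in\mathbb R^q:\sum_i v_i=0\}$. The possible compositions of the co-players form the set $\mathcal K=\{k\in\mathbb N_0^q:\sum_i k_i=n\}$. Composition $k$ has probability

$$
p_k(x)=\frac{n!}{k!}\,x^k,\qquad\text{where } k!=\prod_i k_i!,\quad x^k=\prod_i x_i^{k_i}.
$$

A dot and $|\cdot|$ denote the Euclidean product and norm. In particular, $\mathbf 1\cdot p(x)=1$ on $\Delta$.

If strategy $i$ has payoff vector $\alpha^i\in\mathbb R^{\mathcal K}$, its fitness is $\pi_i=\alpha^i\cdot p(x)$. The replicator equation is $\dot x_i=x_i(\pi_i-\sum_jx_j\pi_j)$. Its internal equilibria are the interior points of $\Delta$ at which $\pi_1=\dots=\pi_q$.

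**Lemma 2.1.** *Let $\alpha^1,\dots,\alpha^q$ be independent with law $\mathcal N(0,C)$, where $C$ is positive definite. Then*

$$
E(C)=c_q\int_\Delta\sqrt{\det h_C}\;dx_1\cdots dx_{q-1},\qquad c_q=\pi^{-q/2}\Gamma(q/2),\tag{2}
$$

*where, in the coordinates $x_1,\dots,x_{q-1}$ on $\Delta$,*

$$
(h_C)_{ij}=\frac{\partial^2}{\partial x_i\partial y_j}\ln\big(p(x)^TCp(y)\big)\Big|_{y=x}.
$$

*Proof.* Choose an orthonormal basis $v^1,\dots,v^{q-1}$ of $\mathcal T$. The vectors $\beta^l=\sum_iv^l_i\alpha^i$ are independent with law $\mathcal N(0,C)$. The equilibrium conditions are $\beta^l\cdot p(x)=0$ for $1\le l\le q-1$. Formula (2) is the formula of [EK95, Theorem 7.1] for the expected number of solutions of such a system of independent, identically distributed Gaussian equations. ∎

We regard $h_C$ as a quadratic form on $\mathcal T$. If a smooth map $F$ satisfies $F(x)\cdot F(y)=\lambda(x)\lambda(y)\,p(x)^TCp(y)$ for a positive function $\lambda$, then

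$$
h_C(v,v)=\frac{|\partial_vF|^2}{|F|^2}-\frac{(F\cdot\partial_vF)^2}{|F|^4}.\tag{3}
$$

## 3 The minimum of $E(C)$

In this section we first establish a curvature property of the independent model, Proposition 3.2. We then derive the lower bound from it in Theorem 3.4.

### 3.1 Computations for the independent model

Identify $f\in\mathbb R^{\mathcal K}$ with the homogeneous polynomial $f(z)=\sum_kf_kz^k$. Then $\mathbf 1\cdot f=f(1,\dots,1)$. By Parseval's identity,

$$
f\cdot\tilde f=\frac1{(2\pi)^{q-1}}\int_{[-\pi,\pi]^{q-1}}f(z)\,\overline{\tilde f(z)}\,d\phi,\qquad z=(e^{i\phi_1},\dots,e^{i\phi_{q-1}},1).\tag{4}
$$

With $a=\sum_jx_jz_j$, we have

$$
p=a^n,\qquad\partial_vp=na^{n-1}\sum_jv_jz_j,\qquad\partial_v^2p=n(n-1)a^{n-2}\Big(\sum_jv_jz_j\Big)^2.\tag{5}
$$

Let $L_x$ be the span of $p$ and the vectors $\partial_vp$, $v\in\mathcal T$. For every $x\in\Delta$, this space has the basis

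$$
\ell_j=a^{n-1}z_j,\qquad 1\le j\le q.
$$

Hence $u=p/|p|$ is an immersion. By (3), $h:=h_I$ is the metric that $u$ induces, so $h$ is smooth and nondegenerate on the closed simplex. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\nabla$, $\operatorname{div}$, $\operatorname{Hess}$ and $d\mathrm{vol}$ refer to $h$.

Define

$$
w=\frac1{|p|}=\mathbf 1\cdot u,\qquad\omega=\nabla\ln w,\qquad S=\frac{\operatorname{Hess}w}{w}+h.
$$

Let $\eta=\eta(x)$ be the orthogonal projection of $\mathbf 1$ onto $L_x$. It is the unique element of $L_x$ satisfying

$$
\eta\cdot p=1,\qquad\eta\cdot\partial_vp=0\quad(v\in\mathcal T).\tag{6}
$$

**Lemma 3.1.**

(a) *We have $S(v,v)=-\eta\cdot\partial_v^2p$ for all $v\in\mathcal T$.*

(b) *In the relative interior of each facet of $\Delta$, the outward unit normal $\nu$ satisfies $\langle\omega,\nu\rangle<0$.*

*Proof.* See Appendix 6.1. ∎

For $0\le s\le1$, consider the metric

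$$
h_s(v,v)=h(v,v)+s(\partial_v\ln w)^2=\frac{|\partial_vp|^2}{|p|^2}-(1-s)\frac{(p\cdot\partial_vp)^2}{|p|^4}.\tag{7}
$$

Let $H_s$ be the trace of $S$ with respect to $h_s$. Inverting the rank-one perturbation of $h$ gives

$$
H_s=\operatorname{tr}_hS-\frac{s}{1+s\|\omega\|^2}\,S(\omega,\omega).\tag{8}
$$

**Proposition 3.2.** *We have $H_s\ge0$ on $\Delta$ for all $s\in[0,1]$ in each of the following cases:*

(i) *$d=2$;*

(ii) *$q\in\{2,3\}$;*

(iii) *$d\ge d_0(q)$, for a suitable $d_0(q)$ depending only on $q$.*

*Proof.* In case (i), $p$ is linear, so $S=0$ by Lemma 3.1(a). Case (iii) is proved in Appendix 6.3. In case (ii) we show that $S$ is positive semidefinite. By continuity we may take $x$ in the interior of $\Delta$.

Write $\eta=\sum_jb_j\ell_j$. We first prove that all $b_j\ge0$. We have $\eta\cdot\ell_j=\mathbf 1\cdot\ell_j=1$ for each $j$, and hence $\sum_jb_j=|\eta|^2>0$. The vectors $\ell_j$ have equal norms. Therefore $\eta/\sum_jb_j$ lies in their affine hull and is equidistant from them. For $q=2$ it is their midpoint, which proves the claim.

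For $q=3$ it is the circumcentre of the triangle $\ell_1\ell_2\ell_3$, so it suffices to show that no angle of this triangle is obtuse. By (4),

$$
(\ell_1-\ell_3)\cdot(\ell_2-\ell_3)=\frac1{4\pi^2}\int|a|^{2n-2}\big[(1-\cos\phi_1)(1-\cos\phi_2)+\sin\phi_1\sin\phi_2\big]\,d\phi.
$$

The first term in the bracket is nonnegative. For the second, note that $|a|^2$ equals $2x_1x_2\sin\phi_1\sin\phi_2$ plus a function that is even in $\phi_2$. Of the two points $(\phi_1,\pm\phi_2)$, the one with $\sin\phi_1\sin\phi_2\geq0$ therefore has at least as much weight. So the integral is nonnegative. The other two angles are treated by relabelling the strategies.

Thus $\eta(z)=a^{n-1}\sum_jb_jz_j$ is a product of nonzero linear forms with nonnegative coefficients. We now use three results of [BH20]:

- A homogeneous stable polynomial with nonnegative coefficients, and in particular such a product, is Lorentzian (Proposition 2.2).
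- If $\sum_k\eta_kz^k$ is Lorentzian, so is $\sum_k\eta_kz^k/k!$ (Corollary 3.7).
- A nonzero Lorentzian polynomial is log-concave on the open positive orthant (Theorem 2.30).

It follows that $Q(y)=\eta\cdot p(y)=n!\sum_k\eta_ky^k/k!$ is log-concave, with $\eta=\eta(x)$ held fixed. By (6), $Q(x)=1$ and $\partial_vQ(x)=0$ for $v\in\mathcal T$. Lemma 3.1(a) now gives

$$
S(v,v)=-\partial_v^2Q(x)=-\partial_v^2\ln Q(x)\ge0.\qquad∎
$$

### 3.2 Minimality of constant correlation

For $x\in\Delta$ and $t\ge0$, define

$$
W=\sqrt{1+t^2+t^2\|\omega\|^2},\qquad P(x,t)=\frac{(1+t^2)^{1-q/2}}{W},\qquad X(x,t)=\frac{t\,\omega}{(1+t^2)^{q/2}\,W}.
$$

**Lemma 3.3.** *With the divergence taken at fixed $t$,*

$$
\operatorname{div}X-\partial_tP=\frac{t}{(1+t^2)^{q/2}\,W}\,H_{t^2/(1+t^2)}.
$$

*Proof.* See Appendix 6.2. ∎

The main result of this section is the following (cf. Theorem 1.1, part 1).

**Theorem 3.4.** *Suppose that $(q,d)$ satisfies one of the conditions of Proposition 3.2, and let $0<r<1$. Then $E(C)\ge E(C_r)$ for every $C\in\mathcal C_r$, with equality only for $C=C_r$.*

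*Proof.* **Step 1: the obstacle.** Put

$$
\rho=\sqrt{\frac r{1-r}},\qquad D=\frac{C}{1-r}-I.
$$

Then $D\succeq0$ and $D_{kk}\le\rho^2$. Let $V=D^{1/2}u$ and $\tau=|V|$. The function $\tau$ is Lipschitz on $\Delta$. With $e_k$ the coordinate vectors, we have $|D^{1/2}e_k|\le\rho$. Since $p$ is a probability vector,

$$
\tau=w\,\Big|\sum_kp_kD^{1/2}e_k\Big|\le\rho w=:\tau_*.\tag{9}
$$

**Step 2: reduction to a graph.** Apply (3) to $F=(u,V)$. At every point where $\tau$ is differentiable, $V\cdot\partial_vV=\tau\,\partial_v\tau$ and $|\partial_vV|\ge|\partial_v\tau|$. Hence, almost everywhere,

$$
h_C(v,v)=\frac{h(v,v)+|\partial_vV|^2}{1+\tau^2}-\frac{\tau^2(\partial_v\tau)^2}{(1+\tau^2)^2}\ \ge\ \frac{h(v,v)}{1+\tau^2}+\frac{(\partial_v\tau)^2}{(1+\tau^2)^2}.
$$

Taking determinants in (2), we obtain

$$
\frac{E(C)}{c_q}\ge\int_\Delta\frac{\sqrt{1+\tau^2+\|\nabla\tau\|^2}}{(1+\tau^2)^{q/2}}\,d\mathrm{vol}.\tag{10}
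$$

For $C=C_r$ we have $V=\rho w\,\mathbf 1/|\mathbf 1|$. In that case $\tau=\tau_*$ and (10) is an equality.

**Step 3: linearisation in the gradient.** Apply the Cauchy–Schwarz inequality to $(\sqrt{1+\tau^2},\nabla\tau)$ and $(\sqrt{1+\tau^2},\tau\omega)$. It gives

$$
\frac{\sqrt{1+\tau^2+\|\nabla\tau\|^2}}{(1+\tau^2)^{q/2}}\ge P(x,\tau)+\langle X(x,\tau),\nabla\tau\rangle,\tag{11}
$$

with equality exactly when $\nabla\tau=\tau\omega$. The function $\tau_*$ satisfies this equation. Let $J(\tau)$ be the integral of the right-hand side of (11) over $\Delta$. We have shown that

$$
E(C)\ge c_qJ(\tau),\qquad E(C_r)=c_qJ(\tau_*).
$$

**Step 4: comparison.** Consider the Lipschitz vector field $Y(x)=\int_{\tau(x)}^{\tau_*(x)}X(x,t)\,dt$. Almost everywhere,

$$
\operatorname{div}Y=\langle X(x,\tau_*),\nabla\tau_*\rangle-\langle X(x,\tau),\nabla\tau\rangle+\int_\tau^{\tau_*}\operatorname{div}X\,dt.
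$$

The divergence theorem therefore yields

$$
J(\tau)-J(\tau_*)=\int_\Delta\int_\tau^{\tau_*}(\operatorname{div}X-\partial_tP)\,dt\,d\mathrm{vol}+\int_{\partial\Delta}\langle Y,-\nu\rangle.\tag{12}
$$

For $q=2$, the boundary integral is a sum over the two endpoints.

The first term of (12) is nonnegative by (9), Lemma 3.3 and Proposition 3.2. By (9), $Y$ is a nonnegative multiple of $\omega$, and the multiple is positive wherever $\tau<\tau_*$. So the second term is nonnegative by Lemma 3.1(b). This proves that $E(C)\ge E(C_r)$.

**Step 5: equality.** Suppose that $E(C)=E(C_r)$. Then (11) is an equality almost everywhere, so $\nabla(\tau/w)=0$ almost everywhere and $\tau/w$ is constant. The boundary term in (12) also vanishes, which forces this constant to be $\rho$.

Thus (9) is an equality at an interior point, where all $p_k>0$. By strict convexity of the Euclidean ball, the vectors $D^{1/2}e_k$ are all equal and have norm $\rho$. Hence $D=\rho^2\mathbf 1\mathbf 1^T$, that is, $C=C_r$. ∎

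**Corollary 3.5.** *Under the same conditions on $(q,d)$, the function $r\mapsto E_q(r,d)$ is strictly decreasing on $[0,1)$. Moreover, every positive definite $C$ satisfies*

$$
E(C)\ge E_q\Big(1-\frac{\lambda_{\min}(C)}{\max_kC_{kk}},\ d\Big).
$$

*Proof.* For the first claim, apply Theorem 3.4 to $C_{r'}$ with $r'<r$. For the second, apply it to $C/\max_kC_{kk}$, noting that $E$ is invariant under scaling. If $\lambda_{\min}(C)=\max_kC_{kk}$, then $C$ is a multiple of $I$ and there is nothing to prove. ∎

**Remark 3.6.** In [DTH19], monotonicity is proved by comparing densities of equilibria pointwise. Theorem 3.4 has no pointwise version. For $q=d=2$, the density of zeros of (1) at $x=0$ is $\sqrt{\det C}/(\pi C_{00})$. This equals $\sqrt{1-r^2}/\pi$ for $C_r$, but only $\sqrt{1-r}/\pi$ for $\operatorname{diag}(1,1-r)\in\mathcal C_r$.

## 4 Asymptotic behaviour for two strategies

In this section $q=2$ and $p_k(x)=\binom nkx^k(1-x)^{n-k}$ for $x\in[0,1]$. The gain function is $g=\beta\cdot p$. Put $\chi=x(1-x)$ and

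$$
M_j(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\chi|e^{i\phi}-1|^2\big)^{n-1}|e^{i\phi}-1|^{2j}\,d\phi.
$$

Since $|a|^2=1-\chi|e^{i\phi}-1|^2$, formulas (4) and (5) give

$$
|p|^2\le M_0,\qquad|p'|^2=n^2M_1,\qquad\sum_{k=0}^{n+1}(p_k'-p_{k-1}')^2=n^2M_2,\tag{13}
$$

where $p_{-1}=p_{n+1}=0$.

**Lemma 4.1.** *There is an absolute constant $c$ such that $M_j\le c\,(1+n\chi)^{-j-1/2}$ for $j=0,1,2$. For fixed $x\in(0,1)$, we have $M_1\sim(n\chi)^{-3/2}/(4\sqrt\pi)$ as $n\to\infty$. Finally, $|p|^2\ge1/(2\sqrt n)$ on $[0,1]$.*

*Proof.* See Appendix 6.4. ∎

### 4.1 The size of the minimum

We first evaluate the bound of Theorem 3.4 for fixed $0<r<1$. Apply (3) to $F=(p,\rho)$ and use $(p\cdot p')^2\le|p|^2|p'|^2$. This gives

$$
\frac{\rho\,|p'|}{\rho^2+|p|^2}\le\sqrt{h_{C_r}}\le\frac{|p'|}{\rho}.
$$

By (13) and Lemma 4.1, $n^{-1/4}\sqrt{h_{C_r}}$ converges on $(0,1)$ to $\chi^{-3/4}/(2\pi^{1/4}\rho)$. It is also bounded by a constant multiple of $\chi^{-3/4}$, whose integral is $\Gamma(1/4)^2/\sqrt\pi$. Dominated convergence gives

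$$
\min_{C\in\mathcal C_r}E(C)=E(r,d)\sim\frac{\Gamma(1/4)^2}{2\pi^{7/4}}\sqrt{\frac{1-r}{r}}\;d^{1/4}.\tag{14}
$$

This is the order predicted in [DTH19]. The constant displayed in the arXiv version of that paper is half of the one in (14), because a symmetry factor $2$ is omitted in its last step.

### 4.2 The maximum of $E(C)$

The set $\mathcal C_r$ is compact and convex, and $E$ is continuous on it by (2). So the values of $E$ form a closed interval. We now locate its upper end (cf. Theorem 1.1, part 2).

**Theorem 4.2.** *Let $q=2$ and $0<r<1$. For every $d\geq2$ and $C\in\mathcal C_r$,*

$$
E(C)\le\sqrt{n\Big(\frac12\ln n+\ln\frac1{1-r}+2\Big)}.\tag{15}
$$

*For fixed $r$, there are matrices $C\in\mathcal C_r$ with unit diagonal such that $E(C)\ge(1-o(1))\sqrt{(n\ln n)/2}$ as $n\to\infty$.*

*Proof.* **The upper bound.** Let $N$ be the number of zeros of $g$ in $(0,1)$. The function $G(\theta)=g(\sin^2(\theta/2))$ is a real trigonometric polynomial. It is almost surely nonzero and has at least $2N$ zeros in $(-\pi,\pi)$.

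Factor it as $G(\theta)=b\,e^{il\theta}\prod_j(e^{i\theta}-\zeta_j)$, with $l\in\mathbb Z$ and $\zeta_j\ne0$. By Jensen's formula,

$$
A(y):=\frac1{2\pi}\int_{-\pi}^\pi\ln|G(\theta+iy)|\,d\theta=\ln|b|-ly+\sum_j\max(-y,\ln|\zeta_j|).
$$

Every term is convex in $y$. For $y>0$, each $\zeta_j$ on the unit circle contributes $y$ to $A(y)+A(-y)-2A(0)$. Also $A(-y)=A(y)$, since $G$ is real on the real line. Hence

$$
Ny\le A(y)-A(0).\tag{16}
$$

Since $\operatorname{var}\beta_k\le1$, the triangle inequality in $L^2$ gives

$$
\big(\mathbb E|G(\theta+iy)|^2\big)^{1/2}\le\Big(\big|\sin\tfrac{\theta+iy}2\big|^2+\big|\cos\tfrac{\theta+iy}2\big|^2\Big)^n=\cosh^ny\le e^{ny^2/2}.
$$

By concavity of the logarithm, $\mathbb EA(y)\le ny^2/2$.

For real $\theta$, the variable $G(\theta)$ is centred normal with variance at least $(1-r)|p|^2\ge(1-r)/(2\sqrt n)$. A standard normal $Z$ satisfies $\mathbb E\ln Z^2=-\gamma-\ln2$, where $\gamma$ is Euler's constant. As $\gamma+2\ln2<2$,

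$$
-2\,\mathbb EA(0)\le\Lambda:=\frac12\ln n+\ln\frac1{1-r}+2.
$$

Taking expectations in (16) gives $E(C)\le(ny^2+\Lambda)/(2y)$. The choice $y=\sqrt{\Lambda/n}$ proves (15).

**The construction.** Fix $0<\kappa<1/4$ and $0<\delta<\pi/2$. Put

$$
\Omega=\sqrt{2\kappa n\ln n},\qquad\theta(x)=2\arcsin\sqrt x,\qquad\theta_k=\theta(k/n).
$$

With independent standard normal variables $\xi_k,Z,Z'$, define

$$
\beta_k=\sqrt{1-r}\,\xi_k+\sqrt r\,\big(Z\cos\Omega\theta_k+Z'\sin\Omega\theta_k\big).
$$

The covariance matrix belongs to $\mathcal C_r$. It has unit diagonal and off-diagonal entries $r\cos\Omega(\theta_j-\theta_k)$. The gain function is

$$
g=\sqrt{1-r}\;\xi\cdot p+\sqrt r\,(Z\operatorname{Re}\Phi+Z'\operatorname{Im}\Phi),\qquad\Phi(x)=\mathbb E\,e^{i\Omega\theta(K/n)},
$$

where $K$ is binomial with parameters $n$ and $x$.

The following estimates are uniform over those $x$ with $\theta(x)\in[\delta,\pi-\delta]$. For all $t\in[0,1]$,

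$$
\theta(t)=\theta(x)+\frac{t-x}{\sqrt\chi}+O_\delta\big((t-x)^2\big).
$$

Put $\varepsilon=\Omega/n$. Since $\mathbb E(K/n-x)^2\le1/n$,

$$
e^{-i\Omega\theta(x)}\Phi(x)=\mathbb E\,e^{i\varepsilon(K-nx)/\sqrt\chi}+O_\delta(\varepsilon)=\Big(1-\frac{\varepsilon^2}2+O_\delta(\varepsilon^3)\Big)^n+O_\delta(\varepsilon).
$$

We have $n\varepsilon^2/2=\kappa\ln n$, $n\varepsilon^3\to0$ and $\varepsilon=o(n^{-\kappa})$. So the right-hand side is $n^{-\kappa}(1+o(1))$. By Lemma 4.1, the standard deviation of $\xi\cdot p$ is $O_\delta(n^{-1/4})=o(n^{-\kappa})$.

For each integer $l$ with $l\pi/\Omega\in[\delta,\pi-\delta]$, define $x_l$ by $\theta(x_l)=l\pi/\Omega$. The estimates above show that

$$
\max_l\ \mathbb E\big|(-1)^ln^\kappa g(x_l)-\sqrt r\,Z\big|^2\to0.
$$

Since $Z\ne0$ almost surely, $\mathbb P(g(x_l)g(x_{l+1})<0)\to1$ uniformly over consecutive pairs. Each sign change gives a zero in $(x_l,x_{l+1})$. Therefore

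$$
E(C)\ge(1-o(1))\Big(1-\frac{2\delta}\pi\Big)\sqrt{2\kappa n\ln n}.
$$

Letting $\delta\to0$ and $\kappa\to1/4$ sufficiently slowly completes the proof. ∎

### 4.3 Lower correlations with fewer equilibria

The next example starts from $C_r$ and lowers only the correlations of neighbouring payoffs (cf. Theorem 1.1, part 3).

**Proposition 4.3.** *Let $q=2$ and $0<r<1$, and set*

$$
C_{jk}=\begin{cases}1,&j=k,\\ r-\frac{1-r}2,&|j-k|=1,\\ r,&|j-k|\ge2.\end{cases}
$$

*Then $C$ is positive definite, and $E(C)\le c\sqrt{(1-r)/r}$ for every $d$, with an absolute constant $c$.*

*Proof.* This is the covariance matrix of

$$
\beta_k=\sqrt r\,Z+\sqrt{\tfrac{1-r}2}\,(\xi_k-\xi_{k+1}),
$$

where $Z,\xi_0,\dots,\xi_{n+1}$ are independent standard normal variables. The differences $\xi_k-\xi_{k+1}$ are linearly independent, so $C$ is positive definite.

The variable $Z$ contributes a constant function to $g$. Hence $\operatorname{var}g\ge r$, and $\operatorname{var}g'=\frac{1-r}2n^2M_2$ by (13). Formula (3) gives $h_C\le\operatorname{var}g'/\operatorname{var}g$. By Lemma 4.1, for an absolute constant $c'$,

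$$
E(C)\le c'\sqrt{\frac{1-r}r}\int_0^1\frac{n\,dx}{(1+nx(1-x))^{5/4}}.
$$

The integral is at most $2\int_0^\infty n(1+nx/2)^{-5/4}dx=16$. ∎

## 5 Conclusion

Among centred Gaussian two-strategy games whose payoffs have variance at most $1$ and contain independent noise of variance $1-r$, the mean number of internal equilibria takes every value between $E(r,d)$ and a maximum asymptotic to $\sqrt{(d\ln d)/2}$. The lower end is attained only by the model of [DTH19]. Constant correlation is also the unique minimiser for three strategies, and for more strategies when the group is large. The quantity that guarantees many equilibria on average is the smallest eigenvalue of the correlation matrix. By Proposition 4.3, an upper bound $r$ on the pairwise correlations gives no such guarantee.

Two questions remain open.

*Small groups with many strategies.* We have not proved Theorem 3.4 for $q\ge4$ and $3\le d<d_0(q)$, and our argument gives no explicit $d_0(q)$. The only missing ingredient is the inequality $H_s\ge0$, which involves neither $r$ nor $C$.

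*The maximum for more strategies.* The proof of (15) counts zeros of a function of one variable. We do not know the asymptotic maximum of $E$ over $\mathcal C_r$ for $q\ge3$.

## 6 Appendix: detailed proofs and computations

### 6.1 Proof of Lemma 3.1

(a) Since $u$ is an isometric immersion, $\operatorname{Hess}u(v,v)$ is the component of $\partial_v^2u$ orthogonal to $du(\mathcal T)$. We have the orthogonal decomposition $L_x=\mathbb Ru\oplus du(\mathcal T)$. Differentiating $|u|^2=1$ twice gives $u\cdot\partial_v^2u=-h(v,v)$. Since $u=wp$, we also have $\partial_v^2u-w\,\partial_v^2p\in L_x$. Thus, with $\Pi$ the orthogonal projection onto $L_x^\perp$,

$$
\operatorname{Hess}u(v,v)=-h(v,v)\,u+w\,\Pi\,\partial_v^2p.
$$

Take the product with $\mathbf 1$. Using $\mathbf 1\cdot u=w$, $\Pi\mathbf 1=\mathbf 1-\eta$ and $\mathbf 1\cdot\partial_v^2p=0$, we obtain

$$
\operatorname{Hess}w(v,v)+w\,h(v,v)=-w\,\eta\cdot\partial_v^2p.
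$$

(b) On the facet $x_j=0$, the polynomial $a$ does not involve $z_j$. So $\ell_j$ is orthogonal to $p$ and to every $\ell_i$ with $i\ne j$. As $\ell_j\in L_x$, there is a nonzero $\nu'\in\mathcal T$ with $\partial_{\nu'}u=\ell_j$. For $v\in\mathcal T$, formula (5) gives

$$
\langle v,\nu'\rangle=\partial_vu\cdot\ell_j=nw\,|\ell_j|^2\,v_j.
$$

Hence $\nu'$ is normal to the facet. Taking $v=\nu'$ shows that $\nu'_j>0$, so $\nu'$ points inwards. Finally,

$$
\langle\omega,\nu'\rangle=\frac{\partial_{\nu'}w}{w}=\frac{\mathbf 1\cdot\ell_j}{w}=\frac1w>0.\qquad∎
$$

### 6.2 Proof of Lemma 3.3

Write $B=\operatorname{Hess}\ln w=S-h-(d\ln w)^2$. Then

$$
\operatorname{div}\omega=\operatorname{tr}_hS-(q-1)-\|\omega\|^2,\qquad B(\omega,\omega)=S(\omega,\omega)-\|\omega\|^2(1+\|\omega\|^2).
$$

Moreover, $\langle\nabla W,\omega\rangle=t^2B(\omega,\omega)/W$ and $\partial_tW=t(1+\|\omega\|^2)/W$. Hence

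$$
\begin{aligned}
\operatorname{div}X&=\frac{t}{(1+t^2)^{q/2}W}\Big[\operatorname{div}\omega-\frac{t^2B(\omega,\omega)}{W^2}\Big],\\
-\partial_tP&=\frac{t}{(1+t^2)^{q/2}W}\Big[q-2+\frac{(1+t^2)(1+\|\omega\|^2)}{W^2}\Big].
\end{aligned}
$$

The two brackets add up to

$$
\operatorname{tr}_hS-\frac{t^2}{W^2}S(\omega,\omega)-(1+\|\omega\|^2)+(1+\|\omega\|^2)\,\frac{t^2\|\omega\|^2+1+t^2}{W^2}.
$$

The last two terms cancel. For $s=t^2/(1+t^2)$ we have $s/(1+s\|\omega\|^2)=t^2/W^2$. By (8), what remains is $H_s$. ∎

### 6.3 Proof of Proposition 3.2(iii)

Fix $q$ and suppose that the claim fails. Then there is a sequence $n\to\infty$, with points $x=x^{(n)}\in\Delta$ and numbers $s=s^{(n)}\in[0,1]$, such that $H_s(x)<0$. After relabelling the strategies and passing to a subsequence, we may assume that

$$
x_q\ge\frac1q,\qquad x\to x^*,\qquad s\to s^*,\qquad nx_j\to\lambda_j\in[0,\infty]\quad(j<q).
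$$

Let $\mathcal A=\{j<q:\lambda_j<\infty\}$ and $\mathcal B=\{j<q:\lambda_j=\infty\}$. We will show that $H_s(x)$ has a positive limit, which is a contradiction.

**Rescaling.** Put $\sigma_j=1$ for $j\in\mathcal A$ and $\sigma_j=\sqrt{nx_j}$ for $j\in\mathcal B$. Use the basis $\sigma_j(e_j-e_q)/n$, $j<q$, of $\mathcal T$, and denote the corresponding derivatives by $\partial_j$. The trace $H_s$ does not depend on the basis.

In (4), substitute $\psi_j=\sigma_j\phi_j$, and put $Z_j^{(n)}=\sigma_j(z_j-1)$. By (5),

$$
p=a^n,\qquad\partial_jp=a^{n-1}Z_j^{(n)},\qquad\partial_j\partial_lp=\Big(1-\frac1n\Big)a^{n-2}Z_j^{(n)}Z_l^{(n)}.\tag{17}
$$

We have $|Z_j^{(n)}|\le|\psi_j|$. For fixed $\psi$, we have $a\to1$ and $Z_j^{(n)}\to Z_j$, where

$$
Z_j=e^{i\psi_j}-1\quad(j\in\mathcal A),\qquad Z_j=i\psi_j\quad(j\in\mathcal B).
$$

Since $|z_j|=1$ and $z_q=1$,

$$
1-|a|^2=\sum_{j<q}x_j|z_j-1|^2-\Big|\sum_{j<q}x_j(z_j-1)\Big|^2.\tag{18}
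$$

It follows that $|a|^{2n-4}\to e^{-U(\psi)}$, where

$$
U(\psi)=\sum_{j\in\mathcal A}2\lambda_j(1-\cos\psi_j)+\sum_{j\in\mathcal B}\psi_j^2-\Big(\sum_{j\in\mathcal B}\sqrt{x_j^*}\,\psi_j\Big)^2.
$$

The Cauchy–Schwarz inequality in (18) gives

$$
1-|a|^2\ge x_q\sum_{j<q}x_j|z_j-1|^2\ge\frac{4}{\pi^2qn}\sum_{j\in\mathcal B}\psi_j^2.
$$

So for $n\ge4$ we have $|a|^{2n-4}\le\exp\big(-\frac{2}{\pi^2q}\sum_{\mathcal B}\psi_j^2\big)$ on the domain of integration, and dominated convergence applies.

**The limiting forms.** Give $\psi$ the probability density proportional to $e^{-U}$ on $[-\pi,\pi]^{\mathcal A}\times\mathbb R^{\mathcal B}$. After division by $|p|^2$, all products of the vectors in (17) converge to the corresponding products of $1$, $Z_j$ and $Z_jZ_l$ in the complex $L^2$ space of this law. In particular, the latter products are real.

Under this law, the variables $\psi_j$, $j\in\mathcal A$, and the vector $(\psi_j)_{j\in\mathcal B}$ are mutually independent. That vector is centred, Gaussian and nondegenerate, since $\sum_{\mathcal B}x_j^*\le1-1/q$.

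The functions $1,Z_1,\dots,Z_{q-1}$ are linearly independent, so their Gram matrix is invertible. By (6), the coefficients of $|p|^2\eta$ in the basis $p,\partial_1p,\dots,\partial_{q-1}p$ therefore converge. Their limits are the coefficients of the unique real linear combination $\eta_*$ of $1,Z_1,\dots,Z_{q-1}$ with

$$
\mathbb E\,\overline{\eta_*}=1,\qquad\mathbb E[Z_j\overline{\eta_*}]=0\quad(j<q).\tag{19}
$$

For $v\in\mathbb R^{q-1}$, write $Z_v=\sum_jv_jZ_j$. By (7) and Lemma 3.1(a), the matrices of $h_s$ and $S$ converge to those of

$$
h_*(v,v)=\mathbb E|Z_v|^2-(1-s^*)(\mathbb EZ_v)^2,\qquad S_*(v,v)=-\mathbb E[Z_v^2\,\overline{\eta_*}].
$$

The form $h_*$ is positive definite, because $h_*(v,v)\ge\mathbb E|Z_v-\mathbb EZ_v|^2$. Hence $H_s(x)\to\operatorname{tr}_{h_*}S_*$. It remains to show that $S_*$ is positive semidefinite and nonzero.

**The sign of $S_*$.** For $j\in\mathcal A$, put

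$$
R_j=\mathbb E\cos\psi_j\in(-1,1),\qquad R_j'=\mathbb E\cos2\psi_j,\qquad\tilde Z_j=e^{i\psi_j}-R_j.
$$

Then $\mathbb E\tilde Z_j=0$ and $\mathbb E|\tilde Z_j|^2=1-R_j^2$. By independence, the solution of (19) is

$$
\eta_*=1+\sum_{j\in\mathcal A}\frac{\tilde Z_j}{1+R_j}.
$$

Write $Z_v=\mu+\sum_{\mathcal A}v_j\tilde Z_j+i\Psi$, where $\mu=\sum_{\mathcal A}v_j(R_j-1)$ and $\Psi=\sum_{\mathcal B}v_j\psi_j$. By (19),

$$
S_*(v,v)=\mu^2-\mathbb E[(Z_v-\mu)^2\,\overline{\eta_*}].
$$

The mixed terms in the last expectation vanish, since the $\tilde Z_j$ and $\Psi$ are independent and centred. The diagonal terms are $\mathbb E[(i\Psi)^2\overline{\eta_*}]=-\mathbb E\Psi^2$ and

$$
\mathbb E[\tilde Z_j^2\,\overline{\eta_*}]=\frac{\mathbb E\big[(e^{i\psi_j}-R_j)^2(1+e^{-i\psi_j})\big]}{1+R_j}=\frac{R_j'-R_j-R_j^2+R_j^3}{1+R_j}.
$$

Therefore

$$
S_*(v,v)=\mu^2+\mathbb E\Psi^2+\sum_{j\in\mathcal A}v_j^2\,\frac{R_j-R_j'+R_j^2(1-R_j)}{1+R_j}.\tag{20}
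$$

The function $\cos\psi-\cos2\psi=(1-\cos\psi)(1+2\cos\psi)$ has integral zero over $[-\pi,\pi]$. Its product with $e^{2\lambda_j\cos\psi}-e^{-\lambda_j}$ is nonnegative. Since $\psi_j$ has density proportional to $e^{2\lambda_j\cos\psi}$, this shows that $R_j\ge R_j'$.

All terms of (20) are thus nonnegative. For $v=(1,0,\dots,0)$, we have $\mu^2>0$ if $1\in\mathcal A$, and $\mathbb E\Psi^2>0$ if $1\in\mathcal B$. So $S_*$ is positive semidefinite and nonzero, and $\operatorname{tr}_{h_*}S_*>0$. ∎

### 6.4 Proof of Lemma 4.1

On $[-\pi,\pi]$ we have $2|\phi|/\pi\le|e^{i\phi}-1|\le|\phi|$. Together with $\chi\le1/4$, this gives

$$
M_j\le\frac e{2\pi}\int_{-\pi}^\pi\phi^{2j}e^{-4n\chi\phi^2/\pi^2}\,d\phi.
$$

The right-hand side is bounded both by a constant and by a constant times $(n\chi)^{-j-1/2}$. This proves the first claim.

The substitution $\psi=\sqrt{n\chi}\,\phi$ and dominated convergence give

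$$
(n\chi)^{3/2}M_1\to\frac1{2\pi}\int_{\mathbb R}\psi^2e^{-\psi^2}d\psi=\frac1{4\sqrt\pi}.
$$

Finally, $|a|^2\ge\cos^2(\phi/2)$. By (4), $|p|^2\ge4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. ∎

## References

[ADP19] J. Angst, F. Dalmao and G. Poly. On the real zeros of random trigonometric polynomials with dependent coefficients. *Proc. Amer. Math. Soc.* 147 (2019). arXiv:1706.01654.

[AW09] D. Armentano and M. Wschebor. Random systems of polynomial equations. The expected number of roots under smooth analysis. *Bernoulli* 15 (2009), 249–266.

[BH20] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.* 192 (2020), 821–891.

[CDP22] V. H. Can, M. H. Duong and V. H. Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. *Commun. Math. Sci.* 20 (2022). arXiv:2010.14198.

[DH16a] M. H. Duong and T. A. Han. On the expected number of equilibria in a multi-player multi-strategy evolutionary game. *Dyn. Games Appl.* 6 (2016). arXiv:1408.3850.

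[DH16b] M. H. Duong and T. A. Han. Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games. *J. Math. Biol.* 73 (2016). arXiv:1505.04676.

[DH25] M. H. Duong and T. A. Han. Evolutionary dynamics with random payoff matrices. *EPL* 149 (2025), 32001.

[DPP09] G. De Philippis and E. Paolini. A short proof of the minimality of Simons cone. *Rend. Sem. Mat. Univ. Padova* 121 (2009), 233–241.

[DTH19] M. H. Duong, H. M. Tran and T. A. Han. On the expected number of internal equilibria in random evolutionary games with correlated payoff matrix. *Dyn. Games Appl.* 9 (2019). arXiv:1708.01672.

[EK95] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32 (1995), 1–37.

[GT10] C. S. Gokhale and A. Traulsen. Evolutionary games in the multiverse. *Proc. Natl. Acad. Sci. USA* 107 (2010), 5500–5504.

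[HTG12] T. A. Han, A. Traulsen and C. S. Gokhale. On equilibrium properties of evolutionary multi-player games with random payoff matrices. *Theor. Popul. Biol.* 81 (2012), 264–272.

[Mat12] J. Matayoshi. The real zeros of a random algebraic polynomial with dependent coefficients. *Rocky Mountain J. Math.* 42 (2012). arXiv:0906.1996.

[Pau20] T. Pautrel. New asymptotics for the mean number of zeros of random trigonometric polynomials with strongly dependent Gaussian coefficients. *Electron. Commun. Probab.* 25 (2020).
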